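# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS WITHOUT ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs and variational inequalities with inequality constraints. We ask whether the constraints active at an isolated stationary point can be recognized from every nearby primal-dual point when neither strict complementarity nor an error bound is available. Under the Mangasarian-Fromovitz constraint qualification, this is possible at local minimizers of $C^1$ programs and, for Karush-Kuhn-Tucker systems with locally Lipschitz data, at solutions of nonzero topological index. For monotone problems with convex constraints it is possible without a constraint qualification. The number of evaluations of the data may grow arbitrarily slowly as the residual tends to zero. Some growth is necessary: no deterministic rule with a locally bounded number of evaluations works for all smooth convex programs with three variables, one bound constraint and a unique solution. Moreover, no deterministic rule with finitely many evaluations works at all isolated stationary points of smooth programs. In a Denjoy-Carleman class with log-convex weights, these two obstructions disappear if and only if the class is quasianalytic.

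**Key words.** Constrained optimization, variational inequalities, identification of active constraints, error bounds, evaluation complexity, quasianalytic functions.

**AMS subject classifications.** 90C30, 90C33, 65K05, 90C60, 26E10.

## 1. Introduction.

This paper is concerned with the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0,\tag{$\mathcal P$}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. More generally, we consider the Karush-Kuhn-Tucker (KKT) system

$$\Phi(x,\lambda):=\begin{pmatrix}F(x)-\nabla g(x)\lambda\\ \min\{g(x),\lambda\}\end{pmatrix}=0\tag{1.1}$$

of a variational inequality with a continuous map $F$. For $(\mathcal P)$ we have $F=\nabla f$. The $x$-part of a solution of (1.1) is called a *stationary point*.

Let $\bar x$ be an isolated stationary point. Facchinei, Fischer and Kanzow [6] asked whether the active set

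$$I_0:=\{i\mid g_i(\bar x)=0\}$$

can be recovered from an arbitrary point $(x,\lambda)$ close to a KKT point $(\bar x,\bar\lambda)$. They showed that it can, without strict complementarity, in three cases: for analytic data, under the Mangasarian-Fromovitz constraint qualification (MFCQ) with a second order condition, and at quasi-regular points. In each case the hypothesis supplies an *error bound*, that is, an estimate of the distance to the solution by a power of the residual

$$r(x,\lambda):=\|\Phi(x,\lambda)\|.$$

Smoothness alone supplies no such bound. For $f(x)=\exp(-1/x^2)$ and $g(x)=x$, both tests of [6] declare the constraint inactive at every point $(x,0)$ with small $x>0$.

We determine what can be done without an error bound. The data may be evaluated at points other than $x$, and we count these evaluations. For isolated stationary points and deterministic rules, the results are as follows.

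(i) For programs with locally Lipschitz derivatives, one rule identifies $I_0$ at every stationary point that survives small perturbations of the data (Theorem 2.4).

(ii) There are explicit rules in three cases. The first covers local minimizers of $C^1$ programs under the MFCQ. The second covers solutions of nonzero index under the MFCQ, if $F$ and $\nabla g$ are locally Lipschitz. The third covers monotone $F$ and concave $g_i$, with no constraint qualification (Theorems 3.1, 3.2 and 3.4).

(iii) In (i) and (ii), the number of evaluations may tend to infinity as slowly as we please when $r\to0$ (Theorem 2.3).

(iv) This number cannot be kept bounded, even for smooth convex programs with three variables, one bound constraint and a unique solution. This is so even if the bound may depend on the problem and each evaluation returns a whole Taylor series (Theorem 4.4).

(v) No rule with finitely many evaluations works at all isolated stationary points of smooth programs (Theorem 4.5).

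(vi) In a Denjoy-Carleman class with log-convex weights, the obstructions (iv) and (v) are absent exactly when the class is quasianalytic. In that case the data at $x$ suffice (Theorem 4.6).

Classical identification results rest on nondegeneracy conditions, see [3, 13]. The published results on exact identification at degenerate solutions that we know of rest on error bounds or on hypotheses implying them, see [1, 6, 7, 16, 20]. Recent work treats primal-dual algorithms under metric subregularity [5] and noisy data [4]. The latter paper also gives a negative result for pointwise rules, caused by the noise. Our evaluations are exact.

Several of our tools are borrowed. That uniqueness makes a solution computable is a familiar principle in logic, see [11]. Existence tests based on a computed degree are classical [10], and the accuracy certificates of Subsection 3.3 are those of [14]. Section 4 uses resisting oracles in the manner of [15]; other smooth convex counterexamples built from nested level sets appear in [2]. The worst-case bounds of [15] do not give (iv), because here the problem is fixed first and the rule is then started arbitrarily close to its solution.

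Section 2 defines identification rules and reduces their construction to estimating a distance. Section 3 gives the explicit constructions, Section 4 the impossibility results, and Section 5 some closing comments.

We write $\|\cdot\|$ for the maximum norm, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $\ell_1$ and Euclidean norms. We set $Q(x,t):=\{y\mid\|y-x\|\le t\}$. The columns of $\nabla g(x)$ are the gradients $\nabla g_i(x)$. In Sections 2 and 3, $\bar x$ is always an isolated stationary point, $\Lambda$ is its set of multipliers, and $\mathcal K:=\{\bar x\}\times\Lambda$.

## 2. Identification Rules.

We first specify the procedures under consideration.

DEFINITION 2.1. A *rule* is a deterministic procedure that receives a point $(x,\lambda)$ and evaluates the problem data at successive points of $\mathbb R^n$. Each point is chosen from the input and the earlier results. When the rule stops, it returns a subset of $\{1,\dots,m\}$. Its *cost* is the number of evaluations.

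The rule *identifies at* $\bar x$ if every point of $\mathcal K$ has a neighborhood on which the rule stops and returns $I_0$. It does so *with bounded cost* if these neighborhoods can be chosen so that the cost is bounded on each of them.

In Sections 2 and 3 an evaluation returns $F$, $g$, $\nabla g$ and, for a program, $f$.

Our rules use an integer parameter $\nu$. Given $\bar\lambda\in\Lambda$, we say that a statement holds *eventually* if there are $\nu_0$ and a neighborhood of $(\bar x,\bar\lambda)$ such that it holds on that neighborhood for all $\nu\ge\nu_0$.

DEFINITION 2.2. Let $d_\nu(x,\lambda)\ge0$ be determined by $(x,\lambda)$ and at most $N_\nu$ evaluations, where $N_\nu$ depends only on $\nu$ and $n$. We call $(d_\nu)$ a *distance estimate for* $\bar x$ if, for every $\bar\lambda\in\Lambda$,

(a) $\|x-\bar x\|\le d_\nu(x,\lambda)$ eventually,

(b) for every $\delta>0$, $d_\nu(x,\lambda)\le\delta$ eventually.

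No rate is required in (b). This is what allows the cost to grow slowly.

A *budget* is a function $\beta:(0,\infty)\to\mathbb N$ with $\beta(t)\to\infty$ as $t\downarrow0$. Given a budget, evaluate $r=r(x,\lambda)$. If $r=0$, put $d:=0$. Otherwise put $d:=d_\nu(x,\lambda)$ for the largest $\nu\le\beta(r)$ with $N_\nu\le\beta(r)$, or $d:=1$ if there is no such $\nu$. Finally, set

$$\rho(x,\lambda):=\sqrt{d+r},\qquad A(x,\lambda):=\{i\mid g_i(x)\le\rho(x,\lambda)\}.\tag{2.1}$$

THEOREM 2.3. *Let $(d_\nu)$ be a distance estimate for $\bar x$ and let $\beta$ be any budget. Then the rule (2.1) identifies at $\bar x$. Besides the evaluation at $x$, it makes at most $\beta(r)$ evaluations if $r>0$, and none if $r=0$.*

*If $F$ and $\nabla g$ are locally Lipschitz, then $\rho$ is an identification function in the sense of [6]: it vanishes and is continuous at the points of $\mathcal K$, and $\rho/\operatorname{dist}[\,\cdot\,,\mathcal K]\to\infty$ as a point of $\mathcal K$ is approached from outside $\mathcal K$.*

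*Proof.* The bound on the cost holds by construction. Let $(x,\lambda)\to(\bar x,\bar\lambda)\in\mathcal K$, so that $r\to0$. Along points with $r>0$ we have $\nu\to\infty$. At nearby points with $r=0$ we have $x=\bar x$, since $\bar x$ is isolated. Hence $\rho\to0$, and $\|x-\bar x\|\le d\le\rho^2$ near $(\bar x,\bar\lambda)$.

For $i\in I_0$ it follows that $g_i(x)=O(\rho^2)$, so $i\in A(x,\lambda)$. For $i\notin I_0$ the value $g_i(x)$ has a positive limit, so $i\notin A(x,\lambda)$.

Under the Lipschitz assumption we have, near $(\bar x,\bar\lambda)$,

$$\|F(\bar x)-\nabla g(\bar x)\lambda\|\le r+O(d),\qquad \lambda_i\ge-r\ \ (i\in I_0),\qquad|\lambda_i|\le r\ \ (i\notin I_0).$$

Hoffman's bound [8] for the polyhedron $\Lambda$ gives $\operatorname{dist}[(x,\lambda),\mathcal K]=O(\rho^2)$. This proves the last assertion. □

Distance estimates exist under a purely qualitative condition. Call the stationary point $\bar x$ of $(\mathcal P)$ *essential* if for every $\delta>0$ there is $\eta>0$ with the following property: every $C^1$ program whose data and first derivatives are within $\eta$ of those of $(\mathcal P)$ on $Q(\bar x,\delta)$ has a stationary point in $Q(\bar x,\delta)$. We use the grid

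$$\Gamma_\nu:=(x+\nu^{-2}\mathbb Z^n)\cap Q(x,1).$$

THEOREM 2.4. *One construction $(d_\nu)$ gives a distance estimate for every essential isolated stationary point of every program with locally Lipschitz derivatives.*

*Proof.* Evaluate the data on $\Gamma_\nu$. Call a $C^1$ program *compatible* if it reproduces the results and if its data and first derivatives are, componentwise, Lipschitz with constant $\nu$ on $Q(x,1)$. For each compatible program take the distance from $x$ to its set of stationary points, truncated at $1$. Let $d_\nu$ be the supremum of these numbers, or $1$ if no program is compatible.

Eventually $(\mathcal P)$ is compatible and $\bar x$ is its stationary point nearest to $x$. This gives (a). Every compatible program is then within $2/\nu$ of $(\mathcal P)$ on $Q(x,1)$, derivatives included. For each $\delta\le1/2$, essentiality therefore gives $d_\nu\le\|x-\bar x\|+\delta$ eventually. This gives (b). □

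This construction needs finitely many evaluations, but we have given no finite way to calculate the supremum. The constructions of the next section are explicit, and two of them need less smoothness.

## 3. Defining Distance Estimates.

Let $\Omega$ be a compact neighborhood of $(\bar x,\bar\lambda)$ in which every KKT point has $x$-part $\bar x$. Define

$$\omega(t):=\max\{\|y-\bar x\|\mid (y,\mu)\in\Omega,\ r(y,\mu)\le t\}.\tag{3.1}$$

This is the best error bound on $\Omega$: it is the least nondecreasing function with $\|y-\bar x\|\le\omega(r(y,\mu))$ there. By compactness, $\omega(t)\to0$ as $t\downarrow0$. The function $\omega$ is unknown to the rules and is used only in their analysis.

### 3.1. The Local Minimizer Case.

Evaluate $f$ and $g$ on $\Gamma_\nu$. A radius $t\in\{1/\nu,2/\nu,\dots,1\}$ is *accepted* if there is a feasible $y^0\in\Gamma_\nu$ with $\|y^0-x\|<t$ such that

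$$\max\{f(y)-f(y^0),-g_1(y),\dots,-g_m(y)\}\ge1/\nu\qquad\forall y\in\Gamma_\nu\text{ with }\|y-x\|=t.\tag{3.2}$$

Let $d_\nu$ be the least accepted radius, or $1$ if there is none.

THEOREM 3.1. *Suppose that $\bar x$ is a local minimizer of $(\mathcal P)$, that it is isolated among the local minimizers, and that it is a limit of points with $g>0$. Then $(d_\nu)$ is a distance estimate for $\bar x$. The assumptions hold whenever the isolated stationary point $\bar x$ is a local minimizer satisfying the MFCQ.*

*Proof.* An isolated local minimizer is strict. Choose $\delta_0\le1$ so that $Q(\bar x,\delta_0)$ contains no other local minimizer and $f>f(\bar x)$ at all its other feasible points. Let $L$ be a Lipschitz constant of $f$ and the $g_i$ on $Q(\bar x,2)$.

Suppose that $\nu>L$, that $\|x-\bar x\|\le\delta_0/2$, and that $t$ is accepted. Each boundary point of $Q(x,t)$ is within $\nu^{-2}$ of a grid point on that boundary. By (3.2), all feasible boundary points satisfy $f>f(y^0)$. The minimum of $f$ over the feasible part of $Q(x,t)$ is thus attained at a local minimizer $y$ with $\|y-x\|<t$. If $t\le\|x-\bar x\|$, then $y\ne\bar x$ and $y\in Q(\bar x,\delta_0)$, a contradiction. This proves (a).

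Now fix $\delta\le\delta_0/4$. By compactness there is $c>0$ with

$$\max\{f(y)-f(\bar x),-g_1(y),\dots,-g_m(y)\}\ge2c\qquad\text{if }\delta\le\|y-\bar x\|\le4\delta.$$

The open set $\{y\mid\|y-\bar x\|<\delta,\ g(y)>0,\ f(y)<f(\bar x)+c\}$ is nonempty, so it eventually contains a grid point $y^0$. If also $\|x-\bar x\|\le\delta$ and $1/\nu\le\min\{c,\delta\}$, then some multiple of $1/\nu$ lies in $[2\delta,3\delta]$ and is accepted. This proves (b).

Finally, the MFCQ provides a direction from $\bar x$ into $\{g>0\}$. It also persists at nearby feasible points, so nearby local minimizers are stationary and hence equal to $\bar x$. □

### 3.2. The Nonzero Index Case.

Here $F$ and $\nabla g$ are locally Lipschitz and the MFCQ holds at $\bar x$. Then there are $\delta_0\in(0,1]$, $t_0>0$ and $R$ such that $\bar x$ is the only stationary point in $Q(\bar x,\delta_0)$ and

$$y\in Q(\bar x,\delta_0),\quad r(y,\mu)\le t_0\qquad\Longrightarrow\qquad\|\mu\|<R.\tag{3.3}$$

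Otherwise, normalizing an unbounded sequence of vectors $\mu$ would give a nonzero $u\ge0$ supported on $I_0$ with $\nabla g(\bar x)u=0$, contrary to the MFCQ.

Put $\Omega:=Q(\bar x,\delta_0)\times Q(0,R)$. The *index* of $\bar x$ is the Brouwer degree $\deg(\Phi,\operatorname{int}\Omega,0)$; see [7, Chapter 2] for the properties of the degree.

Subdivide $Q(x,1)\times Q(0,\nu)$ into cubes of side $\nu^{-3}$ and triangulate them in the standard way. Let $\Phi_\nu$ be the piecewise affine interpolant of $\Phi$. It is determined by $(2\nu^3+1)^n$ evaluations. Let $D_t$ be the interior of $Q(x,t)\times Q(0,\nu)$. Accept $t\in\{1/\nu,\dots,1\}$ if

$$\|\Phi_\nu\|\ge1/\nu\ \text{ on }\partial D_t\qquad\text{and}\qquad\deg(\Phi_\nu,D_t,0)\ne0.$$

Both conditions can be checked by a finite calculation. Let $d_\nu$ be the least accepted radius, or $1$ if there is none.

THEOREM 3.2. *Let $F$ and $\nabla g$ be locally Lipschitz, and let $\bar x$ satisfy the MFCQ and have nonzero index. Then, eventually,*

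$$\|x-\bar x\|\le d_\nu\le\|x-\bar x\|+\omega(2/\nu)+1/\nu.\tag{3.4}$$

*In particular, $(d_\nu)$ is a distance estimate for $\bar x$.*

*Proof.* On $Q(x,1)\times Q(0,\nu)$ the map $\Phi$ has Lipschitz constant $O(\nu)$. Hence $\|\Phi_\nu-\Phi\|=O(\nu^{-2})$, which is eventually less than $1/\nu$.

If $t$ is accepted, homotopy invariance gives $\deg(\Phi,D_t,0)\ne0$. So there is a stationary point $y$ with $\|y-x\|<t$. As in the previous proof, this forces $t>\|x-\bar x\|$ once $\|x-\bar x\|\le\delta_0/2$.

Now let $t$ be the least multiple of $1/\nu$ exceeding $\|x-\bar x\|+\omega(2/\nu)$. Eventually $Q(x,t)\subseteq Q(\bar x,\delta_0)$, $\nu\ge R$ and $2/\nu\le t_0$. By (3.3) and (3.1), every point of $\overline{D_t}$ with residual at most $2/\nu$ lies in $D_t$. Thus $\|\Phi\|>2/\nu$ and $\|\Phi_\nu\|>1/\nu$ on $\partial D_t$. The zero set of $\Phi$ in $D_t$ is $\mathcal K$. By homotopy and excision, $\deg(\Phi_\nu,D_t,0)$ equals the index of $\bar x$, so $t$ is accepted. □

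### 3.3. The Monotone Case.

Now let $F$ be monotone and each $g_i$ concave. This includes all convex $C^1$ programs. We assume neither a constraint qualification nor Lipschitz continuity of $F$ and $\nabla g$. In this case the grid can be replaced by a procedure that is polynomial in $n$. We use the following version of a result in [14].

LEMMA 3.3. *Let $u:Q(x,1)\to\mathbb R^n$ be any map with $\|u\|_1\le L$, and let $\tau\in(0,1)$. Without knowing $L$, one can find, with $O(n^2\log(2n/\tau))$ evaluations of $u$, points $y^k\in Q(x,1)$ and weights $\xi_k\ge0$ of sum one such that*

$$\sum_k\xi_k\,u(y^k)^T(y^k-y)\le2L\tau\qquad\forall y\in Q(x,1).$$

*Proof.* Write $Q=Q(x,1)$. Run the ellipsoid method, or bisection if $n=1$, from the ball circumscribed about $Q$. At a center outside $Q$, cut with a violated bound. At a center $y^k\in Q$, keep the half-space $u(y^k)^T(y-y^k)\le0$; if $u(y^k)=0$, we are done. Within the stated number of steps the volume falls below $\tau^n\operatorname{vol}Q$.

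For each $y\in Q$, some point $y'$ of the cube $(1-\tau)y+\tau Q\subseteq Q$ has then been cut off. For the corresponding $k$,

$$u(y^k)^T(y^k-y)\le u(y^k)^T(y'-y)\le2L\tau.$$

The minimax theorem now gives the weights. They are found by minimizing the maximum over $Q$ of the weighted sum, which is a linear program. □

Given $(x,\lambda)$ and $\nu$, put $c:=\|\lambda\|_1+2$, $\epsilon:=1/(12n\nu^2)$ and

$$p(y):=\max\{0,-g_1(y),\dots,-g_m(y)\},\qquad V(y):=F(y)+c\,\partial p(y).$$

One evaluation yields an element $v(y)\in V(y)$. For each of the $2n$ signed coordinate vectors $e$, apply Lemma 3.3 with $u(y):=v(y)-\epsilon e$ and $\tau:=\epsilon^3$, and let $\hat y^e:=\sum_k\xi_ky^k$. Define

$$d_\nu:=\epsilon+\max_e\|\hat y^e-x\|.$$

THEOREM 3.4. *Let $F$ be monotone and each $g_i$ concave. For $\bar\lambda\in\Lambda$, define $\omega$ with $\Omega:=Q(\bar x,1)\times Q(0,\|\bar\lambda\|_1+3)$. Then (3.4) holds eventually. In particular, $(d_\nu)$ is a distance estimate for $\bar x$, with $N_\nu=O(n^3\log(2n\nu))$.*

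*Proof.* First consider any $c\ge\|\bar\lambda\|_1+1$. The operator $V$ is maximal monotone [18, Chapter 12]. Concavity and the KKT conditions give

$$F(\bar x)^T(y-\bar x)\ge\bar\lambda^Tg(y)\ge-\|\bar\lambda\|_1\,p(y).$$

By monotonicity of $F$ and convexity of $p$, it follows that

$$v^T(y-\bar x)\ge p(y)\ge0\qquad\forall v\in V(y).\tag{3.5}$$

Each $v\in V(y)$ has the form $F(y)-\nabla g(y)\mu$, where $\mu\ge0$, $\|\mu\|_1\le c$, and $\mu_i>0$ only if $g_i(y)=-p(y)$. Hence $|\min\{g_i(y),\mu_i\}|\le p(y)$, and (3.5) gives

$$r(y,\mu)\le\|v\|_1\max\{1,\|y-\bar x\|\}.\tag{3.6}$$

Thus the zeros of $V$, which form a convex set, are stationary points. Any two stationary points are zeros of $V$ for large $c$. Since $\bar x$ is isolated, it is therefore the only stationary point, and $\Omega$ is admissible in (3.1).

Now let $c=\|\lambda\|_1+2$. Eventually $\|\bar\lambda\|_1+1\le c\le\|\bar\lambda\|_1+3$ and $\|x-\bar x\|\le1/2$. The bound $L$ in Lemma 3.3 is then uniform, so eventually

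$$\sum_k\xi_k\,v(y^k)^T(y^k-y)\le\epsilon^2+\epsilon\,e^T(\hat y^e-y)\qquad\forall y\in Q(x,1).\tag{3.7}$$

Taking $y=\bar x$ and using (3.5), we get $e^T(\bar x-x)\le\epsilon+e^T(\hat y^e-x)$ for every $e$. This is the left inequality in (3.4).

For the right inequality, we claim that every $w$ on the segment from $\bar x$ to $\hat y^e$ satisfies

$$v^T(w-y)\le3\epsilon\qquad\forall y\in Q(x,1),\ v\in V(y).\tag{3.8}$$

For $w=\hat y^e$ this follows from (3.7) and monotonicity. For $w=\bar x$ it follows from (3.5). The inequality is affine in $w$, so the claim holds.

Let $w$ be a point of the segment with $\|w-\bar x\|_2\le1/2$. By Minty's theorem there is $y$ with $v:=w-y\in V(y)$. From (3.5) we get $\|y-\bar x\|_2\le\|w-\bar x\|_2$, so $y\in Q(x,1)$. Then (3.8) gives $\|v\|_2^2\le3\epsilon$, and hence $\|v\|_1\le1/(2\nu)$. By (3.6),

$$\|w-\bar x\|\le\|y-\bar x\|+\|v\|\le\omega\Big(\frac1{2\nu}\Big)+\frac1{2\nu}.\tag{3.9}$$

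For large $\nu$ this rules out $\|w-\bar x\|_2=1/2$. The whole segment therefore lies in that Euclidean ball, and (3.9) holds for $w=\hat y^e$. Since $\epsilon\le1/(2\nu)$, the proof is complete. □

REMARK 1. If $r>0$ and $\nu:=\lceil2/r\rceil$, then (3.4) gives

$$\|x-\bar x\|\le d_\nu\le2\omega(r)+r$$

near $(\bar x,\bar\lambda)$. So the computed estimate is nearly as good as the best error bound, although that bound is unknown. In the monotone case this costs $O(n^3\log(2n/r))$ evaluations.

For affine constraints, one run of a projection method is enough. We add a small linear term that pushes toward the constraints, and pushes hardest toward those that are small at $x$. Put

$$w_i:=\nu^{-1/4-\max\{0,g_i(x)\}},\qquad a:=\sum_iw_i\nabla g_i,\qquad C:=\{y\mid g(y)\ge0,\ \|y-x\|_2\le1\}.$$

For $x$ near $\bar x$ the set $C$ is nonempty. Let $\Pi$ be the Euclidean projection onto it, and calculate

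$$y^1:=\Pi(x),\qquad y^{k+1}:=\Pi\big(y^k-\nu^{-1/2}(F(y^k)+a)\big),\qquad\hat y:=\frac1\nu\sum_{k=1}^\nu y^k.$$

THEOREM 3.5. *Let $F$ be monotone and $g$ affine. Then $\{i\mid g_i(\hat y)\le1/\log\nu\}=I_0$ eventually.*

*Proof.* Put $u^k:=F(y^k)+a$. These vectors are uniformly bounded. For $y\in C$, summation of

$$\|y^{k+1}-y\|_2^2\le\|y^k-y\|_2^2-2\nu^{-1/2}(u^k)^T(y^k-y)+\nu^{-1}\|u^k\|_2^2$$

and monotonicity give, uniformly in $y$,

$$(F(y)+a)^T(\hat y-y)\le O(\nu^{-1/2}).\tag{3.10}$$

Choose $\gamma\in(0,1/4]$ with $g_j(\bar x)>\gamma$ for all $j\notin I_0$. Eventually $w_j\le\nu^{-1/4-\gamma}$ for $j\notin I_0$, and $w_i\ge\nu^{-1/4-\gamma/2}$ for $i\in I_0$. Since $F(\bar x)^T(\hat y-\bar x)\ge0$, taking $y=\bar x$ in (3.10) yields

$$\sum_iw_ig_i(\hat y)\le\sum_{j\notin I_0}w_jg_j(\bar x)+O(\nu^{-1/2})=O(\nu^{-1/4-\gamma}).$$

All terms on the left are nonnegative. Hence $g_i(\hat y)=O(\nu^{-\gamma/2})$ for $i\in I_0$, and these indices are eventually selected.

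It remains to show that $\hat y\to\bar x$ as $x\to\bar x$ and $\nu\to\infty$. By (3.10), any limit point $y^*$ satisfies $F(y)^T(y^*-y)\le0$ for all feasible $y$ with $\|y-\bar x\|_2<1$. The same is true of $\bar x$, and hence of the midpoint $y'$ of $y^*$ and $\bar x$. For a feasible $z$, take $y=y'+s(z-y')$ and let $s\downarrow0$. This gives $F(y')^T(z-y')\ge0$. As $g$ is affine, $y'$ is stationary. By the uniqueness shown in the previous proof, $y'=\bar x$, and so $y^*=\bar x$. □

## 4. Limits of Identification.

In this section an evaluation returns the complete Taylor series of the data at the chosen point. A rule may process this information in any way.

### 4.1. Classes of Smooth Functions.

Let $M=(M_k)$ be a positive sequence with $1=M_0\le M_1$ and $M_k^2\le M_{k-1}M_{k+1}$. A smooth function $h$ belongs to the *Denjoy-Carleman class* $C^M$ if, on each compact subset of its domain, there are $C,B>0$ with

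$$|\partial_e^kh|\le C\,B^k\,k!\,M_k\qquad\forall k\ge0,\ \|e\|_2=1.\tag{4.1}$$

The choice $M_k=1$ gives the analytic functions, and $M_k=(k!)^s$ with $s>0$ gives the Gevrey classes. The class is *quasianalytic* if, on connected domains, its members are determined by their Taylor series at one point. By the Denjoy-Carleman theorem [9, Section 1.3], this happens exactly when

$$\sum_k\frac{M_k}{(k+1)M_{k+1}}=\infty.$$

Until Subsection 4.4 we assume that $C^M$ is not quasianalytic. The negative results below then hold a fortiori for $C^\infty$ data.

We work in the subclass $\mathcal E\subseteq C^M$ of functions for which, on each compact set, (4.1) holds for *every* $B>0$ with a suitable $C$. We use the following standard facts [12, 17].

(E1) With the best constants $C$ as seminorms, $\mathcal E$ is a Fréchet space. Convergence in $\mathcal E$ implies locally uniform convergence of all derivatives.

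(E2) $\mathcal E$ contains the analytic functions, cutoff functions, and the primitives of its univariate members.

(E3) Multiplication by a fixed member, affine substitution, and the map $h\mapsto\varphi\circ h$ for a fixed univariate member $\varphi$ preserve $\mathcal E$ and take bounded sets to bounded sets.

For the last point, suppose that $h$ has constants $(C,B)$ and $\varphi$ has constants $(C',B')$. Faà di Bruno's formula and the inequality $M_jM_{k_1}\cdots M_{k_j}\le M_1^jM_{k_1+\dots+k_j}$, valid for $k_i\ge1$, give the constants $(C',B(1+M_1B'C))$ for $\varphi\circ h$. One chooses $B$ first and then $B'$.

On each $\mathbb R^n$, fix an increasing sequence of seminorms $|\cdot|_j$ defining the topology of $\mathcal E$. Call $h$ *$j$-small* if $|h|_j\le2^{-j}$. A series whose $j$th term is $j$-small converges in $\mathcal E$.

By summing small multiples of cutoff functions, we see that every open subset of $\mathbb R$ is the set where some nonnegative member of $\mathcal E$ is positive. Take such a function for $(0,1)$, normalize its integral, and integrate twice. We obtain a convex $\theta\in\mathcal E$ with

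$$\theta=0\text{ on }(-\infty,0],\qquad0<\theta'\le1\text{ on }(0,\infty),\qquad\theta'=1\text{ on }[1,\infty).$$

Next we build convex functions whose zeros are hard to locate. The letters $v,w$ denote finite binary words, and $\sigma$ denotes an infinite one. Choose nondegenerate compact intervals $J_w\subset\operatorname{int}U_w$, starting with $J_\emptyset=[-\sqrt3,\sqrt3]$ and $U_\emptyset=[-2,2]$. We require that $U_{w0}$ and $U_{w1}$ be disjoint subsets of $J_w$, each of at most half its length. The intervals belonging to the prefixes of $\sigma$ shrink to a point $u_\sigma$. Put

$$\phi_\emptyset(u):=\theta\big(\sqrt{1+u^2}-2\big).$$

For some $c_0>0$ we have $\phi_\emptyset(u)=\sqrt{1+u^2}-c_0$ whenever $|u|\ge3$.

LEMMA 4.1. *There are nonnegative convex functions $\phi_w$, $\psi_w$ and $\phi_\sigma$ on $\mathbb R$, forming a bounded subset of $\mathcal E$, such that*

(a) *the zero sets of $\phi_w$, $\psi_w$ and $\phi_\sigma$ are $J_w$, $\emptyset$ and $\{u_\sigma\}$, respectively,*

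(b) *outside $U_w$, the functions $\phi_v$, $\psi_v$ and $\phi_\sigma$ coincide with $\phi_w$ whenever $v$ and $\sigma$ begin with $w$.*

*Proof.* We proceed by induction, maintaining $\phi_w''>0$ outside $J_w$. This holds for $\phi_\emptyset$. Let $q_w$ be the composition of $\phi_\emptyset$ with an affine map taking $J_w$ onto $J_\emptyset$. Let $\chi_w\ge0$ be a cutoff function supported in $U_w$ and equal to one near $J_w$. Set

$$\phi_{wi}:=\phi_w+\epsilon_w\chi_wq_{wi}\quad(i=0,1),\qquad\psi_w:=\phi_w+\epsilon_w\chi_w.$$

On an open neighborhood of $J_w$ where $\chi_w=1$, the added terms are convex, and $q_{wi}''>0$ outside $J_{wi}$. On the rest of $U_w$, the function $\phi_w''$ has a positive lower bound. For small $\epsilon_w>0$ the new functions are therefore convex, and $\phi_{wi}''>0$ outside $J_{wi}$.

We also take $\epsilon_w$ so small that the added terms are $(|w|+1)$-small, where $|w|$ is the length of $w$. Along the prefixes of $\sigma$, the functions $\phi_w$ then increase to a limit $\phi_\sigma\in\mathcal E$. There are finitely many words of each length, so the whole family is bounded. Properties (a) and (b) follow from the construction. □

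LEMMA 4.2. *Consider a rule, a function $\ell:\mathbb R^n\to\mathbb R$, and finitely many families of problems indexed by $\sigma$. Suppose that, in each family, an evaluation at $y$ depends on $\sigma$ only through the Taylor series of $\phi_\sigma$ at $\ell(y)$. Then there is a $\sigma$ such that, in every family and for every input $(x,0)$ with $x\in\mathbb Q^n$, the rule never evaluates at a point $y$ with $\ell(y)=u_\sigma$.*

*Proof.* Fix a family, an input, an integer $k\ge1$ and a word $w$. The first evaluation point $y^1$ does not depend on $\sigma$. One of $U_{w0}$ and $U_{w1}$ misses $\ell(y^1)$; append the corresponding letter to $w$. For all $\sigma$ with the new prefix we have $\ell(y^1)\ne u_\sigma$. By Lemma 4.1 (b), the result of the evaluation is the same for all of them, and hence so is $y^2$.

Repeat this $k$ times, appending arbitrary letters if the rule has stopped. We obtain a prefix that guarantees the assertion for the first $k$ evaluations. There are countably many triples of a family, an input and an integer $k$. Treating them in turn, always extending the current word, produces $\sigma$. □

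### 4.2. Bounded Cost Is Impossible.

We consider the programs

$$\min\ f(x)\quad\text{s.t.}\quad x_1\ge0,\qquad\text{where }f\in C^M\text{ is convex on }\mathbb R^3.\tag{4.2}$$

The next lemma shrinks the set of minimizers of a convex function while preserving the results of earlier evaluations. In the lemma and the proof after it, "minimizer" means unconstrained minimizer.

LEMMA 4.3. *Let $f\in\mathcal E$ be convex with a nonempty set $Z$ of minimizers, and let $Y$ be a finite set disjoint from $Z$. Let $\mathcal G\subset\mathcal E$ be a bounded set of nonnegative convex functions, each having a zero in $Z$. For each $j\ge1$ there are $\eta,\epsilon>0$ such that, for all $G\in\mathcal G$, the function*

$$TG:=f+\epsilon\,\theta\big(\eta(1+G)-f+\min f\big)$$

*has the following properties:*

(a) *it is convex, and its set of minimizers is $Z\cap\{G=0\}$,*

(b) *$TG-f$ is $j$-small and vanishes near $Y$,*

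(c) *$TG-\min TG\ge(1-2^{-j})(f-\min f)$.*

*Proof.* Choose $\eta$ so that $\eta(1+G)<f-\min f$ on $Y$ for all $G\in\mathcal G$. By (E3), some $\epsilon\le2^{-j}$ then gives (b).

We have $TG=\min f+\Psi(f-\min f,G)$, where $\Psi(s,t):=s+\epsilon\theta(\eta(1+t)-s)$. The function $\Psi$ is convex, $\partial_s\Psi\ge1-\epsilon$ and $\partial_t\Psi\ge0$. Hence $TG$ is convex. For $s,t\ge0$,

$$\Psi(s,t)\ge(1-\epsilon)s+\Psi(0,t),$$

and $\Psi(0,t)$ is strictly increasing in $t\ge0$. This gives (a) and (c). □

Note that the Taylor series of $TG$ at a point depends on $G$ only through the Taylor series of $G$ at that point.

THEOREM 4.4. *Let $C^M$ be non-quasianalytic. Suppose that a rule identifies at the solution of every program (4.2) that has a unique solution. Then, for one of these programs, its cost is unbounded in every neighborhood of the KKT point.*

The idea is as follows. At stage $N$ we present a problem whose solution is off the boundary, so the rule must call the constraint inactive. Its first $N$ evaluations miss a thin wedge leading from that solution to the boundary. We flatten the wedge, move the minimizers to the boundary, and repeat on a smaller scale.

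*Proof.* We construct convex functions $f_N\in\mathcal E$ and finite sets $Y_N$. The minimizers of $f_N$ will form a closed Euclidean ball $Z_N$ disjoint from $Y_N$, with radius in $(0,1/N]$ and center on the plane $y_1=0$. Start with $f_1(y):=\theta(\|y\|_2^2-1)$ and $Y_1:=\emptyset$. Stage $N$ produces $f_{N+1}$, $Z_{N+1}\subseteq Z_N$, $Y_{N+1}\supseteq Y_N$ and a point $x^N\in Z_N$ such that

(A) $f_{N+1}-f_N$ is a sum of two $N$-small functions vanishing near $Y_N$, and

$$f_{N+1}-\min f_{N+1}\ge(1-2^{-N})^2(f_N-\min f_N);$$

(B) for any objective with the same Taylor series as $f_{N+1}$ on $Y_{N+1}$, the rule started at $(x^N,0)$ either returns $\emptyset$ or makes more than $N$ evaluations.

*Step 1: the test problems.* Let $o$ be the center of $Z_N$, and choose $s>0$ with $Q(o,3s)\subseteq Z_N$. We use the coordinates

$$a:=1-y_1/s,\qquad b:=(y_2-o_2)/s,\qquad u:=(y_3-o_3)/s.$$

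The boundary of the feasible set is the plane $a=1$. For $\varphi\in\{\phi_v,\psi_v\mid|v|=N\}$ define

$$H_\varphi(a,b):=\begin{cases}a\,\varphi(b/a)&\text{if }a>0,\\ \sqrt{a^2+b^2}-c_0a&\text{if }a\le0.\end{cases}$$

The second formula is valid throughout the open set $\{|b|>3a\}$. Away from the origin, $H_\varphi$ is therefore of class $\mathcal E$ and locally convex. It is also positively homogeneous, hence continuous, and so it is convex on $\mathbb R^2$. It is nonnegative. The function $H_{\psi_v}$ vanishes only at the origin, whereas $H_{\phi_v}$ also vanishes on the wedge $\{a>0,\ b/a\in J_v\}$.

To obtain smoothness at the origin, put

$$K_\varphi:=\sum_{j\ge1}\epsilon_j\,\theta(H_\varphi-1/j).$$

Each term vanishes near the origin and belongs to $\mathcal E$. We choose $\epsilon_j>0$, independently of $\varphi$, so that the $j$th term is $j$-small for all the finitely many $\varphi$. Then $K_\varphi\in\mathcal E$ is convex and nonnegative, has the same zeros as $H_\varphi$, and has zero Taylor series at the origin.

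For $|v|=N$ and arbitrary $\sigma$ and $w$, let

$$G_{v,\sigma}:=K_{\psi_v}(a,b)+\phi_\sigma(u),\qquad G'_{v,w}:=K_{\phi_v}(a,b)+\phi_w(u).$$

These functions form a bounded subset of $\mathcal E$, and each has a zero in $Z_N$. Let $T$ be given by Lemma 4.3 for this set, with $f_N$, $Y_N$ and $j=N$.

*Step 2: the input.* Apply Lemma 4.2, with $\ell=u$, to the $2^N$ families of objectives $TG_{v,\sigma}$, and fix the resulting $\sigma$. All $2^N$ objectives have the same unique minimizer $x^*$, given by $a=b=0$ and $u=u_\sigma$. It lies in the interior of $Z_N$, and $x^*_1=s>0$. By hypothesis, there is a rational $x^N\in Z_N$ so close to $x^*$ that, for every $v$, the rule started at $(x^N,0)$ returns $\emptyset$.

*Step 3: the wedge.* We choose $v$ letter by letter. Suppose that the first $k-1$ evaluations and their results are the same for all $v$ beginning with $v_1\dots v_{k-1}$. Then the $k$th evaluation point $(a,b,u)$, if there is one, is also the same for all of them. If it exists and $a>0$, choose $v_k$ so that $b/a\notin U_{v_1\dots v_k}$. Otherwise choose $v_k$ arbitrarily.

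For all $v$ with the new prefix, the functions $K_{\psi_v}$ and $K_{\phi_v}$ have one and the same Taylor series at $(a,b)$. If $a>0$, this follows from Lemma 4.1 (b). If $a\le0$ and $(a,b)\ne0$, all $H_\varphi$ agree near $(a,b)$. At the origin all the series vanish. So the induction continues, and after $N$ steps $v$ is fixed.

Let $Y'$ be the set of the first $N$ evaluation points for $TG_{v,\sigma}$, or of all of them if there are fewer. None has $u=u_\sigma$. Hence $\sigma$ has a prefix $w$ such that $u\notin U_w$ at all points of $Y'$. It follows that $f':=TG'_{v,w}$ and $TG_{v,\sigma}$ have the same Taylor series on $Y'$. Moreover, $G'_{v,w}>0$ on $Y'$, so $Y_{N+1}:=Y_N\cup Y'$ contains no minimizer of $f'$.

*Step 4: return to the boundary.* The set $Z_N\cap\{G'_{v,w}=0\}$ of minimizers of $f'$ has an interior point $o'$ with $a=1$, $b\in\operatorname{int}J_v$ and $u\in\operatorname{int}J_w$. Let $Z_{N+1}$ be a ball within this set, with center $o'$ and radius $\delta\in(0,1/(N+1)]$. Apply Lemma 4.3 to $f'$, $Y_{N+1}$, $j=N$ and the single function $\theta(\|y-o'\|_2^2-\delta^2)$. Call the result $f_{N+1}$. Then (A) follows from the lemma, and (B) follows from Steps 2 and 3.

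*Step 5: the limit.* By (A), the functions $f_N$ converge in $\mathcal E$ to a convex function $f$ that has the Taylor series of $f_N$ on $Y_N$ for every $N$. The balls $Z_N$ shrink to a point $\bar x$ with $\bar x_1=0$, and $\bar x$ minimizes every $f_N$. If $y\ne\bar x$, then $y\notin Z_N$ for some $N$, and

$$f(y)-f(\bar x)\ge\prod_{j\ge N}(1-2^{-j})^2\,\big(f_N(y)-f_N(\bar x)\big)>0.$$

So $\bar x$ is the unique solution of (4.2), with multiplier $0$ and $I_0=\{1\}$. Since $x^N\to\bar x$, the rule returns $\{1\}$ at $(x^N,0)$ for all large $N$. By (B), it then makes more than $N$ evaluations. □

The programs in this theorem satisfy the assumptions of Theorems 3.1 and 3.4. For the classes of those theorems the cost of identification is therefore settled. Given a nonincreasing function $\beta:(0,\infty)\to\mathbb N$, a rule with at most $\beta(r)$ additional evaluations (and none if $r=0$) exists if and only if $\beta$ is unbounded.

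### 4.3. Cases in Which No Finite Cost Suffices.

We next show that the conditions on the index, on strictly feasible points, and on isolation cannot simply be omitted.

THEOREM 4.5. *Let $C^M$ be non-quasianalytic, and consider programs with data in $C^M$.*

(a) *For $n=2$ and $g(x)=x_1$, no rule identifies at all isolated stationary points of index zero.*

(b) *For $n=1$ and $m=2$, no rule identifies at all points that are both isolated stationary points and isolated local minimizers.*

(c) *Suppose that a rule returns $\emptyset$ near $(x^*,0)$ whenever $x^*$ is a solution of a program (4.2), isolated or not, with $x^*_1>0$. Then it fails to identify at the unique solution of some program (4.2).*

*Proof.* For (a) and (b), let $h\in\mathcal E$ be a nonnegative function on $\mathbb R$ with finitely many zeros, all in $[0,\infty)$. Consider, respectively,

$$\min\ x_2h(x_1)+x_2^3/3\ \ \text{s.t.}\ x_1\ge0,\qquad\qquad\min\ 0\ \ \text{s.t.}\ x_1\ge0,\ -h(x_1)\ge0.$$

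In both programs the stationary points are given by $h(x_1)=0$, together with $x_2=0$ in the first, and they admit the multiplier zero. In the first program their index is zero, because the component $h(x_1)+x_2^2$ of $\Phi$ is never negative. In the second they are isolated local minimizers. Suppose that a rule identifies at all these points for one of the two types of program.

Let $L_k:=(2^{-k},2^{1-k})$ for $k\ge1$, and let $\ell_k$ map $L_k$ affinely onto $(-3,3)$. Choose a nonnegative $h_0\in\mathcal E$ whose zero set is $\{0\}\cup\bigcup_k\ell_k^{-1}([-2,2])$. Choose nonnegative $\chi_k\in\mathcal E$, positive exactly on $L_k$, such that $\chi_k\cdot(\varphi\circ\ell_k)$ is $k$-small for every function $\varphi$ of Lemma 4.1. For any sequence $(\varphi_k)$ of such functions,

$$h:=h_0+\sum_k\chi_k\cdot(\varphi_k\circ\ell_k)\in\mathcal E.$$

Changing $\varphi_k$ alters no Taylor series of $h$ outside $L_k$. If every $\varphi_k$ is of the form $\psi_w$, then $0$ is the only zero of $h$.

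Start with $\varphi_k=\psi_\emptyset$ for all $k$ and $Y=\emptyset$, and repeat the following step. Take $k$ larger than all indices used before and such that $L_k$ contains no first coordinate of a point of $Y$. Set $\varphi_k:=\phi_\sigma$, with $\sigma$ given by Lemma 4.2 for $\ell(y)=\ell_k(y_1)$. This creates a stationary point with first coordinate in $L_k$, at which the first constraint is inactive.

At some input $(x^k,0)$, with $x^k$ rational and within $2^{-k}$ of this point, the rule stops and omits the index $1$. Add its evaluation points to $Y$. For some prefix $w$ of $\sigma$, none of these points has $\ell(y)\in U_w$. Now set $\varphi_k:=\psi_w$ permanently. By Lemma 4.1 (b), this does not change the run.

Later steps do not change the run either. The final program has the origin as its only stationary point, and the first constraint is active there. Yet the rule omits this constraint at the inputs $(x^k,0)$, which tend to the KKT point $(0,0)$. This contradiction proves (a) and (b).

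For (c), repeat the proof of Theorem 4.4 with $G_\sigma:=\phi_\sigma(u)$ and $G'_w:=\phi_w(u)$ in place of $G_{v,\sigma}$ and $G'_{v,w}$. The point $x^*$ of Step 2 is still a solution, so the rule returns $\emptyset$ at a suitable $(x^N,0)$. No word $v$ is needed in Step 3, and we let $Y'$ consist of all evaluation points of the run. Then (B) holds with its first alternative. In the limit problem, the rule returns $\emptyset$ at every $(x^N,0)$, although $I_0=\{1\}$. □

REMARK 2. The stationary points used in (a) and (b) disappear when $h$ is replaced by $h+\epsilon$. They are not essential, in agreement with Theorem 2.4.

### 4.4. The Quasianalytic Case.

We can now say exactly how far the analytic case of [6] extends among these classes. We use a theorem of Rolin, Speissegger and Wilkie [19]: if $C^M$ is quasianalytic, then the expansion of the real field by the restrictions of $C^M$ functions to compact boxes is o-minimal and polynomially bounded. In particular, every positive definable function of $\delta>0$ is at least $\delta^q$ for some $q\ge1$ and all small $\delta$.

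THEOREM 4.6. *Let $M$ be a positive log-convex sequence with $1=M_0\le M_1$. The following statements are equivalent.*

(a) *The class $C^M$ is quasianalytic.*

(b) *A rule using only $\nabla f(x)$, $g(x)$ and $\nabla g(x)$ identifies at every isolated stationary point of every program with data in $C^M$.*

(c) *Some rule identifies at every isolated stationary point of every program with data in $C^M$.*

(d) *Some rule identifies with bounded cost at the solution of every program (4.2) that has a unique solution.*

*Proof.* Assume (a). Let $\Omega$ be a closed box centered at $(\bar x,\bar\lambda)$ in which all KKT points have $x$-part $\bar x$. For small $\delta>0$, the function

$$\delta\mapsto\min\{r(y,\mu)\mid(y,\mu)\in\Omega,\ \|y-\bar x\|\ge\delta\}$$

is positive and definable. Hence $\|x-\bar x\|\le r(x,\lambda)^{1/q}$ near $(\bar x,\bar\lambda)$, for some $q$.

The logarithmic test of [6] now applies. For $r<1$, return $\{i\mid g_i(x)\le-1/\log r\}$, reading the threshold as zero if $r=0$. The threshold tends to zero more slowly than $r^{1/q}$, so the test is exact near $(\bar x,\bar\lambda)$. Thus (b) holds.

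Clearly (b) implies (c) and (d). By Theorem 4.5, (c) implies (a). By Theorem 4.4, (d) implies (a). □

## 5. Final Remarks.

An error bound of known form allows identification from the data at a single point. We have shown that identification itself needs less. At an isolated stationary point, stability under perturbations or monotonicity is enough, under the smoothness assumptions stated above. The price is a number of evaluations that must grow as the solution is approached, but may grow arbitrarily slowly. Like the tests of [6], the rules do not depend on the algorithm that produced $(x,\lambda)$.

These results are asymptotic. A slowly growing budget can make the region of exact identification very small, and the grids of Subsections 3.1 and 3.2 have size exponential in $n$. The rules of Subsection 3.3 use no grid, but we have not tested them numerically. The following questions remain open.

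(a) Does Theorem 4.4 hold with two variables? With one variable it fails, since it suffices to evaluate $f'(0)$.

(b) Do Theorems 4.4 and 4.5 extend to randomized rules?

(c) What is the least cost at which the inequality of Remark 1 can be attained?
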